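# The Cost of Revisiting Rising Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns restless rising bandits, i.e., Multi-Armed Bandits (MABs) whose payoffs are non-decreasing and concave in time. An arm that looks poor now may become the best later, so a policy with sublinear worst-case regret must keep returning to it. We determine how often. Without noise, the minimax regret is $(1+o(1))(K-1)\log T/\log\log T$. It is attained by the `R-less-UCB` algorithm of Metelli et al. (2022), whose known worst-case guarantee was of order $\sqrt T$. On each non-degenerate instance, the number of visits needed is given, within a factor 3, by the length of a Newton-type iteration. Moreover, `R-less-UCB` is within a factor $3/2$ of every deterministic policy with sublinear worst-case regret, and no such policy achieves a smaller factor. With Gaussian or Bernoulli rewards, the number of visits becomes of order $\log^2T$, however fast the payoffs converge. We find the exact constant for every worst-case exponent in $[3/5,1)$ and design an algorithm attaining it.

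## 1. Introduction

In a stationary MAB, the cost of dismissing a suboptimal arm is known exactly. One pull suffices without noise. With noise, the arm needs $\log T$ pulls divided by a Kullback–Leibler divergence (Lai and Robbins, 1985).

When payoffs change over time, an arm cannot be dismissed for good. If changes can be abrupt, monitoring is expensive: logarithmic regret on a stationary instance forces almost linear regret on another instance (Garivier and Moulines, 2011).

Metelli et al. (2022) studied *restless rising* bandits, in which every payoff is non-decreasing and concave in time. Their example is a trainer choosing among athletes who all keep improving. Their guarantees depend on a *cumulative increment* that measures how fast the payoffs flatten. For polynomially decaying increments, these guarantees are polynomial in $T$ even without noise. With noise, they contain a $T^{2/3}$ term on every instance.

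The goal of this paper is to answer the question that the trainer faces: *how often must an arm that has always looked worse be tried again, if the policy is to be safe on all rising instances?*

**Original Contribution** We answer this question with and without noise. More specifically:

- we find the deterministic minimax regret, including its leading constant (Theorem 1);
- we introduce the *tangent count*, which characterizes the deterministic regret instance by instance (Theorem 2);
- we show that the best competitive ratio among deterministic policies with sublinear worst-case regret is exactly $3/2$, and that `R-less-UCB` attains it (Theorem 3);
- we prove that, with noise, such a worst-case guarantee rules out logarithmic regret, and we obtain matching $\log^2T$ bounds with exact constants (Theorems 4–6 and Corollary 7).

## 2. Related Works

**Rising Bandits** Heidari et al. (2016) introduced optimistic linear extrapolation for deterministic rested arms. In the rested setting, concavity does not prevent linear worst-case regret (Fiandri et al., 2024). For deterministic restless arms, Metelli et al. (2022) prove the bound $2K+KT^{q/(q+1)}\Upsilon_{\boldsymbol\mu}(\lceil T/K\rceil,q)^{1/(q+1)}$ for every $q\in[0,1]$, where $\Upsilon_{\boldsymbol\mu}$ is the cumulative increment. Genalti et al. (2024) extend this type of guarantee to graph-triggered arms. For stochastic restless arms, Migali et al. (2025) prove worst-case bounds $\Omega(T^{3/5})$ and $\widetilde{\mathcal O}(T^{7/11})$. We know of no earlier lower bound for deterministic restless rising arms, or for individual restless rising instances.

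**Non-Stationary Bandits** The closest instance-dependent results are upper bounds. Krishnamurthy and Gopalan (2021) treat two arms with a known drift limit, and suspend an arm until it could have caught up. Suk (2024) obtains gap-dependent rates in environments that contain a safe arm. Seznec et al. (2020) treat non-increasing payoffs, and we borrow their idea of minimizing an index over windows. Jia et al. (2023) obtain the rate $T^{3/5}$ under second-order smoothness.

**Instance Optimality** Our stochastic lower bound uses the change of measure of Lai and Robbins (1985), and one of our estimators adapts the likelihood index of Garivier and Cappé (2011). Comparing an algorithm with every correct competitor on every input is the notion of instance optimality of Fagin et al. (2003).

## 3. Problem Setting

There are $K\ge2$ arms with payoffs $\mu_i:\{1,2,\dots\}\to[0,1]$. At round $t$, the learner pulls $I_t\in[K]$ and observes a reward with mean $\mu_{I_t}(t)$, drawn independently given $I_t$. We write $N_{i,t}$ for the number of pulls of arm $i$ up to round $t$. When the arm is clear, $t_1<t_2<\cdots$ are its pull times and $Y_1,Y_2,\dots$ its rewards.

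Rewards are *deterministic*, *Gaussian* with known variance $\sigma^2>0$, or *Bernoulli*, in which case we set $\sigma=1/2$. In the last two models, $p_a$ is the reward density with mean $a$, and $d(a,b)=\mathrm{KL}(p_a,p_b)$.

**Rising Bandits** All instances satisfy the following condition.

**Assumption 1** (Non-Decreasing and Concave Payoff). *The increments $\gamma_i(t):=\mu_i(t+1)-\mu_i(t)$ are non-negative and non-increasing.*

We extend $\mu_i$ to $[1,\infty)$ by linear interpolation. For $a<b$, the slope $s_i(a,b):=(\mu_i(b)-\mu_i(a))/(b-a)$ is non-increasing in each argument. Let
$$m_i:=\lim_{t\to\infty}\mu_i(t),\qquad m^*:=\max_im_i,\qquad\Delta_i:=m^*-m_i .$$
Arm $i$ is *suboptimal* if $\Delta_i>0$. An instance is *regular* if every $m_i$ lies in $(0,1)$ and all arms but one are suboptimal.

**Learning Problem** Policies may be randomized unless stated otherwise. The regret and the worst-case regret are
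$$R_{\boldsymbol\mu}(\pi,T):=\mathbb E\sum_{t\le T}\Big(\max_j\mu_j(t)-\mu_{I_t}(t)\Big),\qquad W_\pi(T):=\max\Big\{1,\sup_{\boldsymbol\mu}R_{\boldsymbol\mu}(\pi,T)\Big\},$$
for real $T\ge1$. The supremum is over all $K$-armed instances in the reward model at hand. A policy is *robust* if $W_\pi(T)=o(T)$. Some such requirement is needed for instance-wise lower bounds, since a policy that always pulls one arm has bounded regret on some instances.

**Problem Characterization** Two quantities describe a suboptimal arm $i$. For the deterministic setting, let
$$x_0:=1,\qquad x_{j+1}:=\lceil4/\gamma_i(x_j)\rceil,\qquad\Gamma_i(T):=\max\{j:x_j\le T\},$$
where the sequence ends with $x_{j+1}=\infty$ if $\gamma_i(x_j)=0$. We call $\Gamma_i$ the *tangent count*. As in Newton's method, each step follows the tangent at $x_j$, here for long enough that it would leave $[0,1]$. Table 1 gives examples. Its first two cases cover the payoff families used in the simulations of Metelli et al. (2022).

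**Table 1.** The tangent count (Appendix B), and the deterministic bound of Metelli et al. (2022) optimized over $q$, for fixed $K$.

| Order of the increments $\gamma_i(l)$ | $e^{-cl}$ | $l^{-c}$, $c>1$ | $1/(l\log^cl)$, $c>1$ |
|---|---|---|---|
| $\Gamma_i(T)\sim$ | $\log^*T$ | $\log\log T/\log c$ | $\log T/(c\log\log T)$ |
| Earlier regret bound | $\mathcal O(\log T)$ | $\widetilde{\mathcal O}(T^{1/(c+1)})$ | $\widetilde{\mathcal O}(\sqrt T)$ |

For the stochastic setting, we define the *integrated divergence*
$$\mathcal J_i:=\int_0^1d(m_i,m_i+u\Delta_i)\,\frac{du}{u}.$$

Both algorithms below pull an arm maximizing an index $B_i(t)$, where $B_i(t)=+\infty$ if $N_{i,t-1}<2$. Hence each arm is pulled twice in the first $2K$ rounds.

## 4. Deterministic Setting

With $n=N_{i,t-1}\ge2$, `R-less-UCB` (Metelli et al., 2022) extends the secant through the last two observations:
$$B_i(t):=\mu_i(t_n)+(t-t_n)\,s_i(t_{n-1},t_n).$$
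By concavity, $B_i(t)\ge\mu_i(t)$. We analyze this algorithm without modifying it.

### 4.1 Worst-Case Regret

**Theorem 1** (Minimax Regret). *Let $T\ge4K$ and $\Lambda:=\log(T/K)$. For every instance and every $M>1$,*
$$R_{\boldsymbol\mu}(\texttt{R-less-UCB},T)\le5K+4KM+(K-1)\frac{\Lambda}{\log M}.$$
*Moreover, as $T/K\to\infty$, uniformly in $K\ge2$,*
$$\inf_\pi W_\pi(T)=(1+o(1))\,(K-1)\frac{\Lambda}{\log\Lambda},$$
*and `R-less-UCB` attains this value.*

The infimum includes randomized policies that know $T$, so neither feature changes the leading term. The upper bound rests on a cancellation. The error of the secant is controlled by the *difference* of two consecutive slopes, and these differences telescope.

### 4.2 Instance-Dependent Regret

In this subsection, $C$ denotes a constant independent of $T$.

**Theorem 2** (Tangent Count). *Let $i$ be a suboptimal arm of a regular instance.*

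1. *For every robust policy and every $\varepsilon>0$, we have $\mathbb E[N_{i,T}]\ge(1-\varepsilon)\Gamma_i(T)-C$.*
2. *For `R-less-UCB`, we have $N_{i,T}\le3\Gamma_i(T)+C$.*

Thus, the optimal regret is of order $\sum_i\Delta_i\Gamma_i(T)$, up to an additive constant. Among deterministic policies, the class considered by Metelli et al. (2022), the best competitive ratio can be found exactly.

**Theorem 3** (Optimal Competitive Ratio). *Let $\pi$ be a deterministic robust policy.*

1. *On every regular instance and for every $\varepsilon>0$,*
$$R_{\boldsymbol\mu}(\texttt{R-less-UCB},T)\le\left(\tfrac32+\varepsilon\right)R_{\boldsymbol\mu}(\pi,T)+C.$$
2. *If $K=2$, there are a regular instance $\boldsymbol\mu$ and a deterministic robust policy $\pi'$ such that $R_{\boldsymbol\mu}(\pi',T)\to\infty$ and*
$$\limsup_{T\to\infty}\frac{R_{\boldsymbol\mu}(\pi,T)}{R_{\boldsymbol\mu}(\pi',T)}\ge\frac32.$$

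The competitor in the first statement may be tailored to $\boldsymbol\mu$. Even so, it asymptotically saves at most one third of the regret.

## 5. Stochastic Setting

In this section, rewards are Gaussian or Bernoulli.

### 5.1 Lower Bound

**Theorem 4** (Cost of Robustness). *Let $i$ be a suboptimal arm of a regular instance, and let $\varepsilon>0$. There is $C=C(\boldsymbol\mu,\sigma,\varepsilon)$ such that, for every policy $\pi$ and every $T\ge2$,*
$$\mathbb E[N_{i,T}]\ge\frac{1}{(1+\varepsilon)\mathcal J_i}\int_1^T\log\frac{\tau}{W_\pi(\tau)}\,\frac{d\tau}{\tau}-C\log T.$$

For every time $\tau$, the learner must rule out that arm $i$ rises along a ramp that overtakes the best arm at $\tau$. A pull at a late round $t\le\tau$ supplies information close to $d(m_i,m_i+\Delta_it/\tau)$ for this purpose. Integrating over $\log\tau$ gives $\mathcal J_i$, the total value of one pull.

### 5.2 The `R-less-Ramp` Algorithm

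The algorithm takes a non-decreasing function $f$ with $0\le f(t)\le\log t$. Fix an arm $i$ and a round $t$ with $n=N_{i,t-1}\ge2$.

A *window* $A$ is a non-empty set of consecutive integers in $[n]$. Let $\bar t_A$ and $\bar Y_A$ be the averages of $t_l$ and $Y_l$ over $l\in A$, and let $\beta_A:=\sigma\sqrt{10\log t/|A|}$. A *pair* $(A,S)$ consists of two windows with $\max A<\min S$ and $\max S=n$. For each pair, define
$$a:=\bar Y_A-\beta_A,\qquad z_l:=\frac{t_l-\bar t_A}{t-\bar t_A}\in(0,1)\quad(l\in S),\qquad\bar z:=\frac1{|S|}\sum_{l\in S}z_l .$$
With high probability, the *anchor* $(\bar t_A,a)$ lies below the graph of $\mu_i$. Concavity then gives
$$\mu_i(t_l)\ge a+z_l\,(\mu_i(t)-a)\qquad(l\in S).\tag{1}$$
We invert (1) once through averages and once through likelihoods:
$$U^{\rm sec}_{A,S}:=a+\frac{\bar Y_S+\beta_S-a}{\bar z},$$
$$U^{\rm lik}_{A,S}:=\max\Big\{v\in[a,1]:\sum_{l\in S}\log\frac{p_a(Y_l)}{p_{a+z_l(v-a)}(Y_l)}\le f(t)+5\log(n+1)\Big\},$$
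with $U^{\rm lik}_{A,S}:=+\infty$ if $a\notin(0,1)$. The index of `R-less-Ramp` is
$$B_i(t):=\max\Big\{\bar Y_{[n]}+2\beta_{[n]},\ \min_{(A,S)}\min\big\{U^{\rm sec}_{A,S},U^{\rm lik}_{A,S}\big\}\Big\}.\tag{2}$$

The secant term controls the worst case, and the likelihood term gives the exact constant. The first term protects the eventually best arm, because the likelihood term may fail with probability up to $e^{-f(t)}$, which is not summable.

**Remark** (Random Pull Times). Metelli et al. (2022) avoid pull times in their stochastic estimator because these are correlated with the rewards. In $U^{\rm sec}$, rewards are averaged before any division by time differences, so only plain window sums need to concentrate.

**Regret Analysis** The function $f$ sets the balance between the following two guarantees.

**Theorem 5** (Worst-Case Regret). *For every instance and every $T\ge2$,*
$$R_{\boldsymbol\mu}(\texttt{R-less-Ramp},T)\le\sum_{t\le T}e^{-f(t)}+\mathcal O\Big((\sigma^2K)^{2/5}T^{3/5}\log^{6/5}T+K\log^2T\Big),$$
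*with a universal implied constant.*

**Theorem 6** (Instance-Dependent Regret). *Let $i$ be a suboptimal arm of a regular instance, and let $\varepsilon>0$. There is $C=C(\boldsymbol\mu,\sigma,\varepsilon)$ such that, for every $f$ as above and every $T\ge2$, `R-less-Ramp` satisfies*
$$\mathbb E[N_{i,T}]\le\frac{1+\varepsilon}{\mathcal J_i}\int_1^Tf(\tau)\,\frac{d\tau}{\tau}+C\log^{3/2}T.$$

**Corollary 7** (Exact Constants). *Let $\boldsymbol\mu$ be regular, let $\alpha\in[3/5,1)$, and set $c(\boldsymbol\mu):=\sum_{i:\Delta_i>0}\Delta_i/(2\mathcal J_i)$.*

1. *Every robust policy has $R_{\boldsymbol\mu}(\pi,T)/\log T\to\infty$.*
2. *Every policy with $W_\pi(T)\le T^{\alpha+o(1)}$ satisfies*
$$\liminf_{T\to\infty}\frac{R_{\boldsymbol\mu}(\pi,T)}{\log^2T}\ge(1-\alpha)\,c(\boldsymbol\mu).$$
*With $f(t)=(1-\alpha)\log t$, `R-less-Ramp` is such a policy, and its ratio converges to this bound on every regular instance.*
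3. *For horizon-dependent policies with $W_{\pi_T}(T)\le T^{\alpha+o(1)}$, the same holds with the constant $(1-\alpha)^2c(\boldsymbol\mu)$ and $f(t)=\max\{0,\log(t/T^\alpha)\}$.*

Three observations follow. First, the increments do not appear in the constant, and only the limits matter. Second, for Gaussian rewards $\mathcal J_i=\Delta_i^2/(4\sigma^2)$, so $c(\boldsymbol\mu)=\sum_{i:\Delta_i>0}2\sigma^2/\Delta_i$ is the Lai–Robbins constant, now multiplying $\log^2T$. This coincidence fails for Bernoulli rewards, where $\mathcal J_i$ stays bounded as $m^*\to1$ while $d(m_i,m^*)$ diverges. Third, in contrast with stationary bandits, knowing the horizon changes the leading constant.

The endpoint $\alpha=3/5$ is the exponent in the worst-case lower bound of Migali et al. (2025).

## 6. Discussion and Conclusions

We determined how often a robust policy must return to a suboptimal rising arm. Without noise, the answer depends on the increments through the tangent count, and it never exceeds the order $\log T/\log\log T$. With noise, it depends only on the limiting payoffs and on the required worst-case regret.

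Our instance-dependent results do not cover ties for the best limit. In the deterministic setting, the best competitive ratio against randomized policies is at most 3, and we have not determined it. Finally, the index (2) examines $\mathcal O(n^3)$ pairs. We have neither optimized its computation nor tested it numerically.

## A. Proofs and Derivations

We drop the subscript $i$ when the arm is fixed. The *loss* at round $t$ is $\max_j\mu_j(t)-\mu_{I_t}(t)\in[0,1]$.

### A.1 Proofs of Section 4

**Proof of Theorem 1.** *Upper bound.* Fix an arm with $n$ pulls up to round $T$, and let $s_k:=s(t_{k-1},t_k)$. By optimism, for $k\ge2$ the loss at $t_{k+1}$ is at most
$$B(t_{k+1})-\mu(t_{k+1})=(t_{k+1}-t_k)(s_k-s_{k+1}).$$
The differences $s_k-s_{k+1}$ are non-negative, and summation by parts gives
$$\sum_{k=2}^{n-1}(t_k-t_1)(s_k-s_{k+1})\le\sum_{k=2}^{n-1}s_k(t_k-t_{k-1})\le1.\tag{3}$$

Discard the rounds before $4K$ and the first pull of each arm from round $4K$ on. This costs at most $5K$. Every other pull $t_{k+1}$ has $t_k\ge4K\ge2t_1$. Call it *short* if $t_{k+1}\le2Mt_k$, and *long* otherwise.

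A short pull has $t_{k+1}-t_k\le4M(t_k-t_1)$. By (3), short pulls cost at most $4M$ per arm. A long pull has
$$\sum_{t_k<t<t_{k+1}}\frac1t\ge\log\frac{t_{k+1}}{t_k+1}\ge\log M.$$
Some arm is pulled at each round, so each $t$ occurs in at most $K-1$ of these sums. Since $\sum_{4K<t\le T}1/t\le\Lambda$, there are at most $(K-1)\Lambda/\log M$ long pulls in total. This proves the first claim. The choice $M=\Lambda/\log^2\Lambda$ gives the asymptotic upper bound.

*Lower bound.* Fix $\eta\in(0,1/2)$ and let $\Lambda$ be large. We may assume $W_\pi(T)\le K\Lambda$. Set $M:=\lceil2\Lambda/\eta^2\rceil$, $J:=\lfloor\Lambda/\log M\rfloor$, and $\tau_j:=KM^j$, so that $\tau_J\le T$. Let $\mu_1\equiv1-\eta$ and, for $i\ge2$,
$$\mu_i(t):=\sum_{j=1}^J\frac{2\min\{t,\tau_{j-1}\}}{\tau_j}\le\frac{2J}{M}\le\eta.$$

Fix $i\ge2$ and $j\in[J]$. Modify $\mu_i$ by replacing its $j$-th term with $2t/\tau_j$ and capping the sum at 1. The new payoff satisfies Assumption 1, agrees with $\mu_i$ up to $\tau_{j-1}$, and equals 1 from $\tau_j/2$ on.

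The event that arm $i$ is not pulled in $(\tau_{j-1},\tau_j]$ therefore has the same probability in both instances. In the modified instance, it entails a total loss of at least $\eta\tau_j/2$. Its probability is thus at most $2K\Lambda/(\eta\tau_j)\le\eta$. Summing over $i$ and $j$ gives
$$R_{\boldsymbol\mu}(\pi,T)\ge(1-2\eta)(1-\eta)(K-1)J.$$
Since $J\sim\Lambda/\log\Lambda$ and $\eta$ is arbitrary, the claim follows. ∎

**Lemma A.1** (Deadline). *Suppose $m^*<1$. Let $a<b$ be rounds with $s:=s_i(a,b)>0$, and let $x:=\lceil4/s\rceil$. Then $2b\le x\le5/s$, and every policy satisfies*
$$\Pr\big(\text{arm }i\text{ is not pulled in }(a,b)\cup(b,x]\big)\le\frac{4W_\pi(x)}{(1-m^*)\,x}.$$
*In particular, if $\pi$ is deterministic and robust, this event does not occur when $b\ge b_0$, where $b_0$ depends only on $W_\pi$ and $m^*$.*

*Proof.* We have $s\le1$, and Lemma B.1 gives $b\le1+1/s\le2/s$. This proves the bounds on $x$.

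For $t\ge a$, replace $\mu_i(t)$ with $\min\{1,\mu_i(a)+s(t-a)\}$. The new payoff satisfies Assumption 1 and agrees with $\mu_i$ on $[1,a]\cup\{b\}$. Hence the event has the same probability in both instances. The new payoff equals 1 at every round in $[3/s,x]$, and there are at least $x/4$ such rounds. On the event, each of them has loss at least $1-m^*$. ∎

**Lemma A.2** (Spacing). *Suppose that `R-less-UCB` pulls a suboptimal arm infinitely often. Then $t_{k+1}/t_k\to\infty$ and, for all large $k$,*
$$(t_{k+1}-t_k)\,s(t_{k-1},t_k)\ge\Delta/2.\tag{4}$$

*Proof.* By optimism, the largest index eventually exceeds $m+\Delta/2$. Since $\mu(t_k)\le m$, this gives (4). Lemma B.1 gives $t_k\,s(t_{k-1},t_k)\to0$, so (4) implies $t_{k+1}/t_k\to\infty$. ∎

**Proof of Theorem 2.** Apply Lemma A.1 with $(a,b)=(x_j,x_j+1)$. For all but boundedly many $j<\Gamma_i(T)$, a robust policy pulls arm $i$ in $(x_j,x_{j+1}]$ with probability at least $1-\varepsilon$. This proves the first claim.

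For the second, we may assume infinitely many pulls. Suppose that $t_{k-1},t_k\ge x_j$ with $k$ large. Then $s(t_{k-1},t_k)\le\gamma(x_j)$, so (4) gives $\gamma(x_j)>0$ and
$$t_{k+1}\ge\frac{\Delta}{2\gamma(x_j)}\ge\frac{\Delta}{10}\,x_{j+1}.$$
Since $t_{k+2}/t_{k+1}\ge10/\Delta$ for large $k$, we get $t_{k+2}\ge x_{j+1}$. Thus, after finitely many pulls are discarded, each interval $[x_j,x_{j+1})$ contains at most three. ∎

**Proof of Theorem 3, part 1.** By Lemma B.2, it suffices to compare the numbers of pulls of each suboptimal arm. We may assume that `R-less-UCB` pulls the arm infinitely often. By (4), all its increments are then positive. By Lemma A.1, $\pi$ also pulls it infinitely often, at times $q_1<q_2<\cdots$, and for some $j_0$,
$$q_{j+1}\le5/s(q_{j-1},q_j)\qquad(j\ge j_0).\tag{5}$$

Let $c:=\Delta/10$. Take $k_0$ such that (4) holds and $t_{k+1}\ge t_k/c^2$ for all $k\ge k_0$. Say that $k$ *leads* $j$ if $t_{k-1}\ge q_{j-1}$ and $t_k\ge q_j$. We claim that if $k\ge k_0$ leads $j\ge j_0$, then $k+3$ leads $j+2$.

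Since $s(t_{k-1},t_k)\le s(q_{j-1},q_j)$, inequalities (4) and (5) give $t_{k+1}-t_k\ge cq_{j+1}$. Hence $t_{k+1}\ge q:=q_j+c(q_{j+1}-q_j)$. Concavity and monotonicity now give
$$s(t_k,t_{k+1})\le s(q_j,q)\le s(q_j,q_{j+1})/c.$$
A second use of (4) and (5) yields $t_{k+2}\ge c^2q_{j+2}$. Therefore
$$t_{k+2}\ge t_{k+1}/c^2\ge q_{j+1},\qquad t_{k+3}\ge t_{k+2}/c^2\ge q_{j+2},$$
which proves the claim.

Some $k_1\ge k_0$ leads $j_0$, so $t_{k_1+3r}\ge q_{j_0+2r}$ for every $r\ge0$. At every horizon, `R-less-UCB` has therefore made at most $3/2$ times as many pulls as $\pi$, plus $k_1+3$. ∎

**Proof of Theorem 3, part 2.** *The instance.* Let $\mu_1\equiv1/2$ and $\delta_k:=2^{-k-4}$. Take an integer $u_0\ge\max\{b_0,3\}$, with $b_0$ from Lemma A.1 for $m^*=1/2$. Set $\mu_2(1):=0$, with increments $r_0:=\delta_0/u_0$ on $[1,u_0)$.

For $k\ge1$, let $y_k:=\lceil25/r_{k-1}^2\rceil>u_{k-1}^2$. By robustness, we can choose $s_k>0$ so small that
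$$s_k\le\min\{r_{k-1},\delta_k/y_k\},\qquad W_\pi(1/s_k)<\delta_k^2/s_k.$$
Define the line $\ell_k(t):=\mu_2(u_{k-1})+s_k(t-u_{k-1})$. Let $u_k$ be the first round with $\ell_k(u_k)\ge1/2+3\delta_k$, and let $r_k:=\delta_k/u_k$. Give $\mu_2$ increments $s_k$ on $[u_{k-1},y_k)$ and $r_k$ on $[y_k,u_k)$.

Stage $k$ raises $\mu_2$ by at most $2\delta_k$, so $\mu_2\le1/4$ throughout. It follows inductively that $u_k>y_k$ and $1/4\le s_ku_k\le1$, and hence that $r_k\le s_k$. The instance thus satisfies Assumption 1 and is regular.

*The policy $\pi$ pulls arm 2 at least three times in each $[u_{k-1},u_k)$.* Let $q$ be its first pull of arm 2 from round $u_{k-1}$ on. Lemma A.1 with $(a,b)=(u_{k-1}-1,u_{k-1})$ gives $q\le5/r_{k-1}$. Hence $s_2(u_{k-1}-1,q)\ge r_{k-1}/q\ge r_{k-1}^2/5$. The same lemma with $(a,b)=(u_{k-1}-1,q)$ then gives a second pull by round $y_k$.

Suppose there is no third pull before $u_k$. Replace $\mu_2$ with $\min\{1,\ell_k\}$ from $u_{k-1}$ on. This changes nothing up to $y_k$, so $\pi$ makes the same choices before $u_k$. At least $2\delta_k/s_k-1\ge\delta_k/s_k$ rounds in $(y_k,u_k)$ have $\ell_k\ge1/2+\delta_k$. Since $u_k\le1/s_k$, we obtain $W_\pi(1/s_k)\ge\delta_k^2/s_k$, a contradiction.

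*The competitor.* The policy $\pi'$ pulls arm 2 at rounds $u_k$ and $u_k+1$ for $k\ge0$, and arm 1 otherwise. At the first reward that disagrees with $\boldsymbol\mu$, it switches to a fresh run of `R-less-UCB`.

Consider any instance $\boldsymbol\mu'$. Agreement at rounds 1 and 2 forces $\mu_1'\equiv1/2$. Agreement at $u_{k-1}$ and $u_{k-1}+1$ forces $\mu'_2\le\ell_k<1/2+3\delta_k$ at all rounds of $(u_{k-1}+1,u_k)$. Since $\delta_k\to0$ and the scheduled pulls of arm 2 have density zero, the regret before the switch is $o(T)$, uniformly in $\boldsymbol\mu'$. A time shift preserves Assumption 1, so by Theorem 1 the regret after the switch is $\mathcal O(\log T)$. Thus, $\pi'$ is robust.

On $\boldsymbol\mu$, before round $u_k$, the policy $\pi'$ pulls arm 2 exactly $2k$ times, while $\pi$ pulls it at least $3k$ times. Lemma B.2 concludes the proof. ∎

### A.2 Proofs of Section 5

**Proof of Theorem 4.** Take $0<\eta\le\min\{\Delta/2,(1-m^*)/4\}$, and define
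$$r_\eta(u):=(\Delta+2\eta)\min\{(1+\eta)u,1\},\qquad J_\eta(y):=\int_0^1d\big(y,y+r_\eta(u)\big)\frac{du}{u}\quad(0\le y\le m).$$
In both models, $d(y,y+x)\le Cx$ for $0\le y\le y+x\le(1+m^*)/2$. For Bernoulli rewards, this follows from the chi-square bound $d(y,y+x)\le x^2/((y+x)(1-y-x))$. Hence $J_\eta$ is bounded, and dominated convergence gives $J_\eta(y)\to\mathcal J_i$ as $(\eta,y)\to(0,m)$.

Fix $\eta$ such that $J_\eta\le(1+\varepsilon)\mathcal J_i$ on $[m-\eta,m]$. Then fix $T_0$ such that $\mu_j(t)\ge m_j-\eta$ for all $j$ and all $t\ge T_0$.

For real $\tau$, let $\boldsymbol\mu^\tau$ be the instance obtained by adding $r_\eta(t/\tau)$ to $\mu_i(t)$. It satisfies Assumption 1 and has payoffs in $[0,1]$. There is $\tau_0$ such that, for $\tau\ge\tau_0$, the interval $[\tau/(1+\eta),\tau]$ starts after $T_0$ and contains at least $\eta\tau/3$ rounds. In these rounds, pulling $i$ has loss at least $\eta$ under $\boldsymbol\mu$, and not pulling $i$ has loss at least $\eta$ under $\boldsymbol\mu^\tau$.

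Let $E$ be the event that $i$ is pulled in at most half of these rounds. Then
$$\Pr\nolimits_{\boldsymbol\mu}(E^c)+\Pr\nolimits_{\boldsymbol\mu^\tau}(E)\le\frac{12W_\pi(\tau)}{\eta^2\tau}.$$
The Bretagnolle–Huber inequality states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With the chain rule for the divergence, it gives
$$\sum_{t\le\tau}\Pr\nolimits_{\boldsymbol\mu}(I_t=i)\,d\big(\mu_i(t),\mu_i(t)+r_\eta(t/\tau)\big)\ge\log\frac{\tau}{W_\pi(\tau)}-\log\frac{24}{\eta^2}.$$

Integrate against $d\tau/\tau$ over $[\tau_0,T]$, and substitute $u=t/\tau$ in each term. The left-hand side is at most
$$\sum_{t\le T}\Pr\nolimits_{\boldsymbol\mu}(I_t=i)\,J_\eta(\mu_i(t))\le(1+\varepsilon)\mathcal J_i\,\mathbb E[N_{i,T}]+C.$$
Since $W_\pi\ge1$, the range $[1,\tau_0]$ contributes at most a constant to the integral in the statement. No constant depends on $\pi$. ∎

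For the upper bounds, let $\xi_l:=Y_l-\mu(t_l)$, and let $\bar\mu_A$ be the average of $\mu(t_l)$ over $l\in A$. Let $\mathcal E_t$ be the event that, at round $t$, $|\bar Y_A-\bar\mu_A|\le\beta_A$ for all arms and all windows. There are at most $t^2/2$ possible windows per arm, so Lemma B.3 gives $\Pr(\mathcal E_t^c)\le Kt^{-3}$. The number $X$ of rounds at which $\mathcal E_t$ fails thus satisfies $\mathbb E[X]\le2K$.

**Lemma A.3** (Optimism). *For every arm $i$ and round $t$, we have $\Pr(\mathcal E_t\cap\{B_i(t)<\mu_i(t)\})\le e^{-f(t)}$.*

*Proof.* On $\mathcal E_t$, Jensen's inequality gives $a\le\bar\mu_A\le\mu(\bar t_A)$ for every pair, so (1) holds. Averaging (1) over $S$ yields $U^{\rm sec}_{A,S}\ge\mu(t)$.

Next, suppose $0<a\le g<1$, and let $Y$ have mean $y\ge g$. Then
$$\mathbb E\,\frac{p_a(Y)}{p_g(Y)}=\begin{cases}\exp\big(-(g-a)(y-g)/\sigma^2\big)&\text{(Gaussian)},\\[2pt]1-\dfrac{(g-a)(y-g)}{g(1-g)}&\text{(Bernoulli)},\end{cases}$$
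and both values are at most 1.

Fix an integer $n\ge2$ and a pair $(A,S)$ of windows in $[n]$. Put $g_l:=a+z_l(\mu(t)-a)$. At each pull $l\in S$ made before round $t$, multiply a running product by $p_a(Y_l)/p_{g_l}(Y_l)$, provided that $a\in(0,1)$ and $a\le\mu(\bar t_A)$.

This proviso and $g_l$ are determined before $Y_l$ is drawn. Under the proviso, (1) gives $a\le g_l\le\mu(t_l)$, and $g_l<1$. The product is therefore a non-negative supermartingale. By Markov's inequality, its final value exceeds $e^{f(t)}(n+1)^5$ with probability at most $e^{-f(t)}(n+1)^{-5}$.

There are $\binom{n+1}{3}$ pairs for each $n$, so these probabilities sum to at most $e^{-f(t)}$. If none of these events occurs and $\mathcal E_t$ holds, then $U^{\rm lik}_{A,S}\ge\mu(t)$ for every pair. ∎

**Proof of Theorem 5.** Fix an arm and $\varepsilon\in(0,1]$, and let $h:=\lceil10\sigma^2\log T/\varepsilon^2\rceil$. Every window of size at least $h$ has $\beta\le\varepsilon$. Take an interval from Lemma B.4, with its affine function $g$, and let $v_1<v_2<\cdots$ be the pulls of the arm in it.

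Let $A$ consist of the first $h$ of these pulls. At $t=v_k$ with $k>2h$, let $S$ consist of the $h$ preceding pulls. Then $\bar z\ge1/2$ unless
$$v_k-\bar t_A>2(v_{k-h}-\bar t_A).$$
For $k>h$, the numbers $v_k-\bar t_A$ increase and lie in $[1,T]$. The displayed inequality therefore holds at most $\log_2T$ times in each residue class of $k$ modulo $h$. So $\bar z\ge1/2$ at all but $h(2+\log_2T)$ pulls in the interval.

At such a pull, on $\mathcal E_t$, we have $a\ge g(\bar t_A)-3\varepsilon$ and $\bar Y_S+\beta_S\le g(\bar t_S)+2\varepsilon$. Since $g$ is affine,
$$U^{\rm sec}_{A,S}=\Big(1-\frac1{\bar z}\Big)a+\frac{\bar Y_S+\beta_S}{\bar z}\le g(t)+7\varepsilon\le\mu(t)+8\varepsilon.$$
By monotonicity, the first term of (2) is at most $\mu(t)+3\varepsilon$. Hence $B(t)\le\mu(t)+8\varepsilon$.

For $x\in(0,1]$, let $Q(x)$ count the rounds $t\le T$ at which $\mathcal E_t$ holds and $B_{I_t}(t)-\mu_{I_t}(t)>x$. Taking $\varepsilon=x/8$ and summing over intervals and arms gives
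$$Q(x)=\mathcal O\big(K\log^2T\,(x^{-1/2}+\sigma^2x^{-5/2}\log T)\big).$$
Apply Lemma A.3 to a best arm of each round. For every $x_0\in(0,1]$, the regret is at most
$$2K+\sum_{t\le T}e^{-f(t)}+x_0T+\mathbb E\int_{x_0}^1Q(x)\,dx.$$
The choice $x_0=\min\{1,(K\sigma^2\log^3T/T)^{2/5}\}$ proves the claim. ∎

**Proof of Theorem 6.** We may assume that $T$ is large. Let $\vartheta(a):=a/\sigma^2$ for Gaussian rewards and $\vartheta(a):=\log\frac a{1-a}$ for Bernoulli rewards. In both models,
$$\log\frac{p_a(y)}{p_g(y)}=d(a,g)-(\vartheta(g)-\vartheta(a))(y-a).\tag{6}$$
The function $\varphi(u):=d(m,m+u\Delta)$ is increasing on $[0,1]$. Choose $\theta\in(0,1/4)$ such that
$$(1-2\theta)\int_\theta^1\varphi(u)\frac{du}u\ge\frac{\mathcal J_i}{1+\varepsilon}.\tag{7}$$
Choose $G\ge\vartheta(m^*)-\vartheta(m/2)$ such that $d$ is $G$-Lipschitz in each argument on $[m/2,m^*]^2$. Set
$$\eta:=\min\Big\{\frac m4,\frac\Delta4,\frac\theta2,\frac{\theta\varphi(\theta)}{7G}\Big\},\qquad v:=m^*-\eta .$$
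Take $T_0\ge4K$ such that $\mu_j(t)\ge m_j-\eta$ for all $j$ and all $t\ge T_0$. Take $T_1\ge T_0$ such that $\sigma\sqrt{10\log T_1}\ge T_0$.

*Step 1: reduction to critical rounds.* Suppose that $t>T_1$ and that $\mathcal E_t$ holds. The arm with limit $m^*$ has $\bar\mu_{[n]}\ge v-T_0/n$ and $\beta_{[n]}\ge T_0/n$, so its index is at least $v$.

Call $t\in(T_1,T]$ *critical* if $I_t=i$, $\mathcal E_t$ holds, and the first term of (2) for arm $i$ is below $v$. At a critical round, every $U^{\rm sec}$ and every $U^{\rm lik}$ of arm $i$ is at least $v$. On $\mathcal E_t$, the first term is at most $m+3\beta_{[n]}$, which is below $v$ once $n\ge C\log T$. The set $\mathcal C$ of critical rounds therefore satisfies
$$N_{i,T}\le|\mathcal C|+X+C\log T.\tag{8}$$

*Step 2: a crude count.* Let $D:=1+2\sigma\sqrt{10\log T}$ and $\rho:=\eta/(4D)$. At a critical round $t$, take $A=\{1\}$, and let $S$ consist of the pulls in $[(1-\rho)t,t)$, if there are any. Then $\bar t_A\le2K\le t/2$, so $\bar z\ge1-2\rho\ge1/2$. Also, $a\ge m-D$. Thus,
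$$v\le U^{\rm sec}_{A,S}\le m+\Big(\frac1{\bar z}-1\Big)D+\frac{2\beta_S}{\bar z}\le m+\eta+4\beta_S,$$
which forces $|S|\le C\log T$.

Applied to the last critical round of any interval $[(1-\rho)x,x]$, this shows that the interval contains at most $C\log T$ critical rounds. Consequently, on every sample path,
$$|\mathcal C\cap[x,x']|\le C\big(1+\log(x'/x)\big)\log^{3/2}T\qquad(1\le x\le x').\tag{9}$$
In particular, $|\mathcal C|\le C\log^{5/2}T$.

*Step 3: a finer event.* Let $\lambda:=7\log\log T$. Let $\mathcal F$ be the event that $X\le\log T$ and that $|\sum_{l\in A}\xi_l|\le\sigma\sqrt{2|A|\lambda}$ for every window $A$ of arm $i$ with $\max A\le\min\{N_{i,T},\log^3T\}$.

Markov's inequality and Lemma B.3 give $\Pr(\mathcal F^c)\le C/\log T$. By Step 2, the event $\mathcal F^c$ contributes at most $C\log^{3/2}T$ to $\mathbb E|\mathcal C|$. From now on we work on $\mathcal F$, where (8) gives $N_{i,T}\le\log^3T$.

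*Step 4: the likelihood constraint.* Let $A$ consist of the first $H:=\lceil40\sigma^2\log T/\eta^2\rceil$ pulls of arm $i$ after $T_1$. If there are fewer by round $T$, then $|\mathcal C|\le H$ and nothing more is needed. Otherwise, let $t_A$ be the last of their times. By (9), at most $C\log^{3/2}T$ critical rounds lie outside $\mathcal C':=\mathcal C\cap(t_A/\eta,T]$.

Fix $t\in\mathcal C'$, let $S$ consist of the pulls in $[\theta t,t)$, and put $u_l:=t_l/t$. We claim that
$$(1-2\theta)\sum_{l\in S}\varphi(u_l)\le f(t)+C\log\log T.\tag{10}$$
Assume that $S$ is non-empty. Since $t_A<\theta t$, the windows $(A,S)$ form a pair. Since $2\beta_A\le\eta$, we have $a\in[m-2\eta,m]$.

The sum defining $U^{\rm lik}_{A,S}$ is convex in the candidate value and vanishes at $a$. As $a<v\le U^{\rm lik}_{A,S}$, the value $v$ is feasible. With $g_l:=a+z_l(v-a)$, this reads
$$\sum_{l\in S}\log\frac{p_a(Y_l)}{p_{g_l}(Y_l)}\le f(t)+C\log\log T.\tag{11}$$

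We have $|z_l-u_l|\le\bar t_A/t\le\eta$, and hence $|g_l-(m+u_l\Delta)|\le3\eta$. The numbers $b_l:=\vartheta(g_l)-\vartheta(a)$ lie in $[0,G]$ and increase with $l$. Using (6) and $\mu(t_l)-a\le2\eta$, we obtain
$$\log\frac{p_a(Y_l)}{p_{g_l}(Y_l)}\ge\varphi(u_l)-7G\eta-b_l\xi_l\ge\varphi(u_l)-\theta\varphi(\theta)-b_l\xi_l .$$
By summation by parts, $\sum_Sb_l\xi_l$ is a combination of sums of $\xi_l$ over suffixes of $S$, with non-negative coefficients of total at most $G$. On $\mathcal F$, therefore,
$$\sum_{l\in S}b_l\xi_l\le G\sigma\sqrt{2|S|\lambda}\le\theta\varphi(\theta)|S|+C\lambda.$$
Since $\varphi(\theta)|S|\le\sum_S\varphi(u_l)$, substituting into (11) proves (10).

*Step 5: integration over scales.* For real $x\in[1,T/\theta]$, apply (10) at the last element $t'$ of $\mathcal C'\cap[\theta x,x]$, if there is one. Every other element $t$ lies in $[\theta t',t')$ and has $\varphi(t/x)\le\varphi(t/t')$. The element $t'$ itself contributes at most $\varphi(1)$. Hence
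$$\sum_{t\in\mathcal C'\cap[\theta x,x]}\varphi(t/x)\le\frac{f(\min\{x,T\})}{1-2\theta}+C\log\log T.$$
Integrate against $dx/x$ over $[1,T/\theta]$. Each $t\in\mathcal C'$ contributes exactly $\int_\theta^1\varphi(u)\,du/u$. By (7) and $f(T)\le\log T$,
$$|\mathcal C'|\le\frac{1+\varepsilon}{\mathcal J_i}\int_1^Tf(x)\frac{dx}x+C\log T\log\log T.$$
Together with (8) and Steps 3 and 4, this proves the theorem. ∎

**Proof of Corollary 7.** By Lemma B.2, it suffices to count pulls. For a robust policy, $\log(\tau/W_\pi(\tau))\to\infty$, so the integral in Theorem 4 grows faster than $\log T$. This proves part 1.

In part 2, that integral is at least $(1-\alpha-o(1))\frac12\log^2T$. In part 3, we have $W_{\pi_T}(\tau)\le\min\{\tau,W_{\pi_T}(T)\}$, so the integral is at least
$$\tfrac12\log^2\big(T/W_{\pi_T}(T)\big)\ge\big((1-\alpha)^2-o(1)\big)\tfrac12\log^2T.$$

For the two choices of $f$, the integral in Theorem 6 equals $(1-\alpha)\frac12\log^2T$ and $(1-\alpha)^2\frac12\log^2T$, respectively. Both choices have $\sum_{t\le T}e^{-f(t)}=\mathcal O(T^\alpha\log T)$. Since $\alpha\ge3/5$, Theorem 5 gives the required worst-case regret. ∎

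## B. Technical Lemmas

**Lemma B.1.** *For $1\le a<b$, we have $(b-1)s(a,b)\le1$, and in particular $t\gamma(t)\le1$. Moreover, $b\,s(a,b)\to0$ as $a\to\infty$, uniformly in $b>a$.*

*Proof.* The first claim follows from $s(a,b)\le s(1,b)$. For $a\ge2$, we have $s(a,b)\le s(a/2,b)\le2(m-\mu(a/2))/b$. ∎

It follows that $x_{j+1}\ge4x_j$ in the definition of the tangent count. In the three cases of Table 1, $\log x_{j+1}$ equals, up to $\mathcal O(1)$, respectively $cx_j$, $c\log x_j$, and $\log x_j+c\log\log x_j$. Hence, respectively, $\log^*x_j\sim j$, $\log\log x_j\sim j\log c$, and $\log x_j\sim cj\log j$. Inverting these relations gives the stated counts.

**Lemma B.2.** *For a regular instance and $\varepsilon>0$, there is $C$, independent of $\pi$ and $T$, such that*
$$\Big|R_{\boldsymbol\mu}(\pi,T)-\sum_i\Delta_i\mathbb E[N_{i,T}]\Big|\le\varepsilon\sum_i\Delta_i\mathbb E[N_{i,T}]+C.$$

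*Proof.* After finitely many rounds, the arm with limit $m^*$ has loss zero, and each other arm $i$ has loss within $\varepsilon\Delta_i$ of $\Delta_i$. ∎

**Lemma B.3.** *Fix an arm, a finite set $A$ of pull indices, a horizon, and $\lambda>0$. The probability that all pulls in $A$ occur within the horizon and $|\sum_{l\in A}\xi_l|>\sigma\sqrt{2|A|\lambda}$ is at most $2e^{-\lambda}$.*

*Proof.* In both models, the noise is $\sigma^2$-subgaussian. For real $u$, the product of $\exp(u\xi_l-u^2\sigma^2/2)$ over the pulls in $A$ made so far is therefore a supermartingale. Apply Markov's inequality with $u=\pm\sqrt{2\lambda/(\sigma^2|A|)}$. ∎

The last lemma is a dyadic form of the classical piecewise-linear approximation of concave functions (see, e.g., Rote, 1992).

**Lemma B.4.** *For every arm and every $\varepsilon\in(0,1]$, the set $[T]$ splits into at most $3(1+\log_2T)/\sqrt\varepsilon$ intervals, on each of which some affine function $g$ satisfies $0\le g-\mu\le\varepsilon$.*

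*Proof.* On a block $[2^k,2^{k+1})$, consider
$$\big\lfloor(t-2^k)/(2^k\sqrt\varepsilon)\big\rfloor\qquad\text{and}\qquad\big\lfloor2^k\gamma(t)/\sqrt\varepsilon\big\rfloor.$$
Both are monotone in $t$ and, by Lemma B.1, take values in $[0,1/\sqrt\varepsilon]$. They cut the block into at most $1+2/\sqrt\varepsilon\le3/\sqrt\varepsilon$ intervals on which both are constant. On such an interval $[a,b]$, the function $g(t):=\mu(a)+\gamma(a)(t-a)$ satisfies
$$0\le g(t)-\mu(t)\le(b-a)(\gamma(a)-\gamma(b))\le\varepsilon.$$
At most $1+\log_2T$ blocks meet $[T]$. ∎
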